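# A Sharp Threshold for Relaxing Recency Bounds in Database-Driven Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Abdulla, Aiswarya, Atig, Montali and Rezine showed that MSO-FO model checking of database manipulating systems (DMS) is decidable when actions access only the $b$ most recent elements of the database. We determine how far this condition can be weakened by allowing *misses*, that is, steps that reach outside this window. Misses are counted in the worst case over all finite executions of a system.

For each arity $a\ge2$, we construct systems with quantifier-free guards and undecidable reachability that, for all $b$ and $n$, miss a window of size $O(b)$ at most $n/2^{2^{b^a}}$ times in $n$ steps. Up to a constant factor in $b$, this rate is optimal, even with arbitrary first-order guards. A system that misses less often has boundedly many misses for some window size, and can be model checked exactly.

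In particular, model checking is decidable for systems of arity $a\geq 2$ whose first $n$ steps need a window of size $o((\log\log n)^{1/a})$, and undecidable for size $O((\log\log n)^{1/a})$. For unary schemas with first-order guards, it is decidable for size $n^{o(1)}$ and undecidable for size $O(n^\varepsilon)$, for every $\varepsilon>0$.

## 1 Introduction

Data-aware processes query a relational database, update it, and keep adding new values to it. They have infinitely many states, and their verification is undecidable in general. One established remedy is to bound the size of the database [4, 6]. This excludes processes that keep a log or suspend arbitrarily many tasks.

Abdulla, Aiswarya, Atig, Montali and Rezine [1] found a restriction that lets the database grow. In their *database manipulating systems*, a guard may be any first-order query over the whole database. A run is *$b$-recency-bounded* if the parameters of every action lie in the window of the $b$ most recently created elements still present. They proved that such runs can be model checked against MSO-FO, a monadic second-order logic with quantification over data. If all runs of a system respect the bound, the answer is exact.

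The condition is strict in two respects: the window never grows, and no step ever leaves it. In this paper we ask whether exact verification survives when the window grows slowly, or when misses are rare. A single quantity captures both relaxations. Let $\mathrm{miss}_{\mathcal S}(b,n)$ be the largest number of steps that miss the window of size $b$, in an execution of $\mathcal S$ with at most $n$ steps. A *budget* is an upper bound on this function, with $b$ taken up to a constant factor.

Our main result is that *for schemas of arity $a\ge2$, the critical budget is*
$$\Big\lfloor\, n\big/2^{2^{b^a}}\Big\rfloor .$$
If a budget is everywhere at least this large, after rescaling $b$, then reachability is undecidable for the systems that meet it. For every other budget, full MSO-FO model checking is decidable for the systems that meet it. We derive the threshold $(\log\log n)^{1/a}$ for a growing window. We also show that, for a fixed window, the number of misses of any DMS is either $O(1)$ or $\Theta(n)$.

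For the lower bound, we slow down a counter machine. The delay must itself use deep accesses rarely, at every scale at once. We achieve this with a binary recursion whose stack frames shrink towards the leaves.

For the converse, we prove that if $k$ misses can occur at all, then they can occur within $k\cdot2^{2^{O(b^a)}}$ steps. There are two obstacles. Guards see the buried part of the database, and a generic translation into automata gives a tower whose height depends on the guards. Also, misses break the stack discipline and can build arbitrary structures. We show that the untouched material splits into $O(k)$ narrow blocks, and that the prefixes of one block have only exponentially many first-order types. Any long block can then be shortened without changing the value of a guard.

## 2 Preliminaries

**Databases.** Let $\Delta$ be a countably infinite set of values. A *schema* is a finite set of relation names with arities. Nullary relations are called *propositions*. A *database* $I$ is a finite set of facts $R(e_1,\dots,e_r)$ with arguments in $\Delta$. The values occurring in it form its *active domain* $\mathrm{adom}(I)$.

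**Queries.** We view $I$ as a structure with universe $\mathrm{adom}(I)$. Queries are first-order formulas with equality. We write $A\equiv_q A'$ if two structures satisfy the same sentences of quantifier rank at most $q$. Equivalently, Duplicator wins the $q$-round Ehrenfeucht–Fraïssé game on them.

**Locality.** Two elements are adjacent if they occur in a common fact. The *$r$-ball* of $e$ is the substructure induced on the elements at distance at most $r$ from $e$, with $e$ distinguished. We use Hanf's theorem in the following form [8, Theorem 2.4.1].

**Fact 1.** *Let $A,A'$ be finite relational structures whose $3^q$-balls all have fewer than $\lambda$ elements. Suppose that each isomorphism type of $3^q$-ball occurs either equally often in both structures, or more than $q\lambda$ times in both. Then $A\equiv_qA'$.*

## 3 Framework

We recall the model of [1]. A *DMS* $\mathcal S$ consists of an initial database with empty active domain and finitely many *actions* $\langle\vec u,\vec v,Q,\mathit{Del},\mathit{Add}\rangle$, where:

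- the *guard* $Q$ is a query whose free variables are the *parameters* $\vec u$;
- $\vec v$ is a list of further, *fresh* variables;
- $\mathit{Del}$ is a set of atoms over $\vec u$;
- $\mathit{Add}$ is a set of atoms over $\vec u,\vec v$ that mentions every fresh variable.

A DMS has *arity $a$* if all its relations have arity at most $a$.

**Execution semantics.** A *step* from $I$ chooses an action and a substitution $\sigma$. The substitution maps $\vec u$ into $\mathrm{adom}(I)$ so that $Q$ holds, and maps $\vec v$ injectively to values never used before. The result is $(I\setminus\sigma(\mathit{Del}))\cup\sigma(\mathit{Add})$. The step *touches* the elements $\sigma(\vec u)$ and *creates* the elements $\sigma(\vec v)$. An *execution* is a finite sequence of steps from the initial database, and a *run* is an infinite one.

A step changes a fact only if it touches or creates every argument of that fact. Hence an untouched element keeps all its facts and stays present. An element that leaves the active domain never returns.

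**Recency.** We write $e\prec e'$ if $e$ is older than $e'$. Elements created together are ordered as in $\vec v$. Guards cannot refer to $\prec$.

The *configuration* $C_t$ is the database after $t$ steps, together with the order $\prec$ on its elements. Its *height* $h(t)$ is its number of elements. The *rank* of an element is its position in this order, the oldest having rank 1. Ranks never increase over time. The steps *between* times $x$ and $z$ are those leading from $C_x$ to $C_z$.

For $b\ge1$, the *$b$-window* consists of the $b$ youngest elements, or of all elements if there are fewer. A step is a *$b$-miss* if it touches an element outside the $b$-window, and a *hit* otherwise. The $b$-recency-bounded runs are the runs without $b$-misses. Steps can be replayed from an isomorphic configuration, after renaming fresh values, and this preserves hits and misses.

**Model checking.** MSO-FO is monadic second-order logic over the time points of a run, with two additions. The atom $Q@x$ says that the values of the free variables of $Q$ are active at time $x$ and satisfy $Q$ there. The quantifier $\exists^g u$ ranges over all values that occur in the run.

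> **Problem:** Model checking.
> **Input:** A DMS $\mathcal S$ and an MSO-FO sentence $\phi$.
> **Question:** Do all runs of $\mathcal S$ satisfy $\phi$?

*Reachability* asks whether some execution makes a given proposition true. Both problems are undecidable in general [1]. A problem is *decidable for a class* of systems if one algorithm terminates with the right answer on all inputs from the class. Membership in the class need not be decidable.

**Fact 2** ([1, Theorem 5.1]). *Given $\mathcal S$, $\phi$ and $b$, it is decidable whether all $b$-recency-bounded runs of $\mathcal S$ satisfy $\phi$.*

## 4 Miss Budgets

For $b,n\ge1$, let $\mathrm{miss}_{\mathcal S}(b,n)$ be the largest number of $b$-misses in an execution of length at most $n$. Let $\mathrm{rec}_{\mathcal S}(n)$ be the least $b\ge1$ with $\mathrm{miss}_{\mathcal S}(b,n)=0$.

We call $\mathcal S$ *recency-bounded* if $\mathrm{rec}_{\mathcal S}$ is bounded. We call it *almost recency-bounded* if $\mathrm{miss}_{\mathcal S}(b,\cdot)$ is bounded for some $b$.

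**Example 4.1.** A system creates a header, then creates log entries one at a time, and may touch the header once. It is not recency-bounded, because the header can be buried arbitrarily deep. It is almost recency-bounded, because no execution has two misses. If the header may be touched repeatedly, then $\mathrm{miss}_{\mathcal S}(b,n)=n-b-1$ for $n>b$. ∎

Throughout, we write
$$E_a(b)=2^{2^{b^a}}.$$

**Theorem 4.1 (Lower bound).** *For every $a\ge2$ there is an integer $c$ with the following property. From a deterministic two-counter machine $M$, one can compute a DMS $\mathcal S_M$ of arity $a$, with quantifier-free guards and a unique run up to renaming, such that:*

1. *the proposition $\mathit{goal}$ is reachable if and only if $M$ halts;*
2. *$\mathrm{miss}_{\mathcal S_M}(cb,n)\le\lfloor n/E_a(b)\rfloor$ for all $b,n\ge1$;*
3. *if $M$ does not halt, then $\mathcal S_M$ is not almost recency-bounded.*

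*Moreover, for a suitable fixed $M$, model checking the single system $\mathcal S_M$ is undecidable.*

**Theorem 4.2 (Gap).** *From a DMS of arity $a\ge1$, with arbitrary first-order guards, one can compute an integer $c$ such that the following holds for all $b,k\ge1$. If some execution has at least $k$ $b$-misses, then so does some execution of length at most $k\,E_a(cb)$.*

*Hence, for each $b$, either $\mathrm{miss}_{\mathcal S}(b,\cdot)$ is bounded, or $\mathrm{miss}_{\mathcal S}(b,n)\ge\lfloor n/E_a(cb)\rfloor$ for all $n$.*

For $a\ge2$, items 2 and 3 of Theorem 4.1 show that Theorem 4.2 is optimal up to a constant factor in $b$.

**Proposition 4.3.** *Model checking is decidable for almost recency-bounded systems.*

We prove Theorem 4.2 and Proposition 4.3 in Section 5, and Theorem 4.1 in Section 6. First we draw the consequences.

**The dichotomy.** A *budget* is any function $g(b,n)$ with values in $\mathbb N$. A system *meets* $g$ if, for some integer $c\ge1$, we have $\mathrm{miss}_{\mathcal S}(cb,n)\le g(b,n)$ for all $b,n\geq1$.

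**Theorem 4.4.** *Let $a\ge2$, let $g$ be a budget, and consider the systems of arity $a$ that meet $g$.*

1. *If there is an integer $d\ge1$ with $g(b,n)\ge\lfloor n/E_a(db)\rfloor$ for all $b,n\geq 1$, then reachability and model checking are undecidable for them, even with quantifier-free guards.*
2. *Otherwise they are all almost recency-bounded, and model checking is decidable for them.*

*Proof.* In case 1, Theorem 4.1 gives $\mathrm{miss}_{\mathcal S_M}(cdb,n)\le\lfloor n/E_a(db)\rfloor\le g(b,n)$. So every $\mathcal S_M$ meets $g$.

Now suppose that $\mathcal S$ meets $g$ with constant $c'$ and is not almost recency-bounded. Theorem 4.2 gives $g(b,n)\ge\mathrm{miss}_{\mathcal S}(c'b,n)\ge\lfloor n/E_a(cc'b)\rfloor$ for all $b,n$, which is case 1. Case 2 therefore follows from Proposition 4.3. ∎

The theorem classifies budgets. An individual system with frequent misses may still be easy to verify.

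**Corollary 4.5 (Growing windows).** *Let $a\ge2$. A DMS of arity $a$ is either recency-bounded or satisfies $\mathrm{rec}_{\mathcal S}(n)=\Omega((\log\log n)^{1/a})$. For $f:\mathbb N\to[1,\infty)$, model checking is decidable for the systems of arity $a$ with $\mathrm{rec}_{\mathcal S}=O(f)$ if and only if*
$$\liminf_{n\to\infty}\frac{f(n)}{(\log\log n)^{1/a}}=0 .$$

*Proof.* If $\mathcal S$ is not recency-bounded, apply Theorem 4.2 with $k=1$ and $b=\mathrm{rec}_{\mathcal S}(n)$. This gives $n<E_a(c\cdot\mathrm{rec}_{\mathcal S}(n))$, which is the first claim. So if the lower limit is 0, the class contains only recency-bounded systems.

On the other hand, $\mathrm{rec}_{\mathcal S_M}(n)\le cb$ whenever $E_a(b)>n$. Thus $\mathrm{rec}_{\mathcal S_M}(n)=O((\log\log n)^{1/a})$. If the lower limit is positive, the class contains every $\mathcal S_M$. ∎

Theorem 4.2 and Proposition 4.3 also give the following at once.

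**Corollary 4.6 (Rare misses).** *For every DMS and every $b$, the function $\mathrm{miss}_{\mathcal S}(b,n)$ is $O(1)$ or $\Theta(n)$. Model checking is decidable for the systems that satisfy $\mathrm{miss}_{\mathcal S}(b,n)=o(n)$ for some $b$.*

**Remark 4.1.** A budget can also be used as an under-approximation of an arbitrary system. One keeps the runs that have at most $g(b,n)$ $b$-misses in their first $n$ steps, for all $b,n$. For $g$ non-decreasing in $n$, this version has a simple answer.

If some $g(b,\cdot)$ is bounded, Section 5.4 shows that these runs become recency-bounded once finitely many values are treated as constants. If every $g(b,\cdot)$ is unbounded, reachability along these runs is undecidable. Indeed, add an idle action to any DMS. A given execution has $b$-misses for only finitely many $b$, so it fits the budget when preceded by enough idle steps and followed by idling forever.

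## 5 Short Executions with Many Misses

Section 5.1 counts the types of the prefixes of a narrow structure. Section 5.2 uses this count to shorten executions. Section 5.3 bounds the length of an execution that cannot be shortened, and Section 5.4 derives decidability.

Fix $\mathcal S$ of arity $a\geq 1$ and a window size $b$. Let $p\geq1$ and $\eta\geq1$ bound the numbers of parameters and fresh variables of an action. Let $q\ge a+1$ bound the quantifier rank of the guards, and put $B=b+\eta$. All constants hidden in $O(\cdot)$ are independent of $b$ and $k$, and are computable from $\mathcal S$ and $a$.

A fact is *short* if the ranks of any two of its arguments differ by less than $B$. A fact inserted by a hit has its arguments among the $B$ youngest elements of the resulting configuration, so it is short. It stays short, since new elements never appear between old ones.

### 5.1 Prefixes of a narrow structure

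Let $U$ be a structure without propositions on elements $w_1,\dots,w_m$. Suppose that the indices of any two arguments of a fact differ by less than $B$.

For $2B\le i\le m$, let $U_i$ be the substructure induced on $w_1,\dots,w_i$, expanded by $2B$ unary predicates called *names*. For each $0\le d<B$, one name holds only of $w_{1+d}$ and another only of $w_{i-d}$. The order is not part of $U_i$.

**Lemma 5.1.** *The structures $U_i$ fall into $2^{O(B^a)}$ classes of $\equiv_q$. The bound does not depend on $U$.*

*Proof.* Put $r=3^q$, $\lambda=2rB+2$ and $L=(r+1)B$. The $r$-ball of $w_l$ contains only elements with indices in $[l-rB,l+rB]$, so it has fewer than $\lambda$ elements. There are $T=2^{O(B^a)}$ types of such balls without named elements.

The indices $i<4L$ contribute at most $4L$ classes. For $i\ge4L$, split the elements $w_l$ of $U_i$ into three groups.

- For $l\le L$, the ball of $w_l$ does not depend on $i$.
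- For $l>i-L$, the balls are determined by the ordered isomorphism type of the last $2L$ elements. There are $2^{O(B^a)}$ such types.
- For $L<l\le i-L$, the ball contains no named element and equals the ball of $w_l$ in $U$.

Count the balls of each type in the third group, capping each count at $q\lambda+1$. Every count is non-decreasing in $i$. So the vector of counts takes at most $1+T(q\lambda+1)$ values as $i$ varies.

If $i$ and $j$ agree on this vector and on the type of the last $2L$ elements, then $U_i\equiv_qU_j$ by Fact 1. ∎

### 5.2 Cutting a block out of an execution

The next lemma concerns a block that is built without misses, lies untouched for a while, and may then be uncovered without misses. While it lies untouched, the system may do anything above and below it.

**Lemma 5.2.** *There is $H=2^{O(B^a)}$, with $H\ge b$, such that the following holds. Consider an execution of length $n$, times $s\le s'\le t'\le n$, and a set $W=\{w_1\prec\dots\prec w_m\}$ of consecutive elements of $C_{s'}$. Suppose that:*

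1. *there is no miss between $s$ and $s'$, and all of $W$ is created between these times;*
2. *no step between $s'$ and $t'$ touches $W$;*
3. *either (A) $t'=n$, or (B) there is $t\ge t'$ such that no miss occurs between $t'$ and $t$, and $w_1$ is in the window at time $t$.*

*If $m>H$, then some shorter execution has at least as many misses.*

*Proof.* In case (A), put $t=n$. Up to time $t$, only hits create or touch elements of $W$. Hence:

$(\ast)$ up to time $t$, every fact with an argument in $W$ is short.

Let $U$ be the structure induced on $W$ at time $s'$, without propositions. Lemma 5.1 applies to it.

**Burial and return times.** Let $2B\le i\le m-b$. Then $w_i$ is outside the window throughout $[s',t']$. Let $x_i$ be the earliest time such that $w_i$ is present and outside the window throughout $[x_i,s']$. We have $x_i>s$. One step earlier, $w_i$ was in the window or had not been created. So fewer than $B$ elements are younger than $w_i$ at time $x_i$.

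In case (A), put $y_i=n$. In case (B), let $y_i$ be the first time from $t'$ on at which $w_i$ is in the window. This happens by time $t$. Otherwise $w_i$ would survive until $t$, and would then be in the window because $w_1$ is. In case (B), fewer than $b$ elements are younger than $w_i$ at time $y_i$.

Neither $w_i$ nor any older element is touched between $x_i$ and $s'$, or between $t'$ and $y_i$. Together with condition 2, this shows that $w_1,\dots,w_i$ are present, consecutive and untouched from $x_i$ to $y_i$. For $i<j$ we have $x_i\le x_j$ and $y_j\le y_i$, because the window is closed under passing to younger elements.

**Crowns and bridges.** The *crown* of $w_i$ at a given time is the ordered structure induced on $w_{i-B+1}$ and all younger elements, together with the propositions. It has fewer than $2B$ elements at time $x_i$, and also at time $y_i$ in case (B).

Call an element *old* if it is older than $w_1$. A *bridge* is a fact with an old argument and an argument younger than $w_B$. During $[t',y_i]$ a bridge is not short, so by $(\ast)$ it has no argument in $W$. No old element is touched in this period, so the set of bridges does not change.

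Let $A$ be the set of non-old arguments of the bridges at time $t'$. These elements are younger than $w_m$, and they all belong to the crown of $w_i$ at time $y_i$.

**Colours.** The *colour* of $i$ consists of:

- the $\equiv_q$-class of $U_i$;
- the isomorphism type of the crown of $w_i$ at time $x_i$;
- in case (B), the isomorphism type of its crown at time $y_i$, with the subset $A$ marked.

By Lemma 5.1, at most $2^{O(B^a)}$ colours occur. Let $H$ be this bound plus $2B+b$. If $m>H$, then two indices $i<j$ have the same colour. We have $x_i<x_j$, since at a common time the two crowns would have different sizes.

**The shortened configurations.** For $z\in[x_j,y_j]$, obtain $C'_z$ from $C_z$ by removing $w_{i+1},\dots,w_j$ and treating the facts as follows.

- Keep the facts that have no argument younger than $w_i$, including the propositions.
- Drop the facts whose youngest argument is among $w_{i+1},\dots,w_j$.
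- In each fact with an argument younger than $w_j$, simultaneously replace $w_{j-d}$ by $w_{i-d}$ for all $0\le d<B$. By $(\ast)$, no other member of $\{w_1,\dots,w_j\}$ occurs in such a fact.

Call $w_1,\dots,w_j$ *inner* elements and all others *outer*. The structures $C_z$ and $C'_z$ have the same outer part. Their inner parts, with names added, are $U_j$ and $U_i$. By $(\ast)$, a fact with both inner and outer arguments uses only named inner elements. By construction, these facts correspond under the names.

Duplicator therefore wins the $q$-round game on the unordered structures $C_z$ and $C'_z$, from any position that pairs outer elements with themselves. She copies outer moves and follows a winning strategy for $U_j,U_i$ on inner moves. That strategy respects the names, so the mixed facts are preserved.

Since $q\ge a+1$, it follows that every element of $C'_z$ occurs in a fact. So $C'_z$ is a configuration.

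Each step between $x_j$ and $y_j$ touches only outer elements. Its guard thus holds in $C'_z$ with the same parameters. Its update concerns only facts without inner arguments, so it turns $C'_z$ into $C'_{z+1}$. A miss remains a miss: an old element still lies below at least $i\ge b$ elements, and an element younger than $w_j$ lies below the same elements as before.

**The first seam.** We claim that $C'_{x_j}\cong C_{x_i}$. Map the elements up to $w_i$ to themselves. Map those younger than $w_j$ by the isomorphism between the two crowns.

The elements up to $w_i$ are untouched between $x_i$ and $x_j$, so the non-nullary facts over them agree. The propositions agree because the crowns do. At time $x_j$, a fact with an argument younger than $w_j$ was inserted after $s$, hence by a hit. It is therefore short and lies in the crown. The same holds for $w_i$ at time $x_i$. The crown isomorphism sends $w_{j-d}$ to $w_{i-d}$, so these remaining facts correspond as well.

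**The second seam.** In case (B), we claim that $C'_{y_j}\cong C_{y_i}$. Define the map in the same way, using the crowns at times $y_j$ and $y_i$. The elements up to $w_i$ are untouched between these times.

At time $y_j$, a fact with an argument younger than $w_j$ is either a bridge or, by $(\ast)$, lies in the crown. The same holds for $w_i$ at time $y_i$. The crown facts correspond as before. The crown isomorphism preserves the order and maps $A$ onto $A$, so it fixes $A$ pointwise. Hence the bridges correspond too.

Now follow the execution up to $x_i$ and replay the steps between $x_j$ and $y_j$. In case (B), also replay the steps after $y_i$. At least one step is omitted, every omitted step is a hit, and all misses are retained. ∎

We also need to count configurations whose heights stay close together.

**Lemma 5.3.** *There is $D=2^{O(H^a)}$ with the following property. If there is no miss between times $x$ and $z$, and all heights in $[x,z]$ lie in $[\ell-H,\ell+H]$, then $C_x,\dots,C_z$ fall into at most $D$ isomorphism classes.*

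*Proof.* Let $F$ consist of the $\max(0,\ell-H-b)$ oldest elements of $C_x$. They do not enter the window during $[x,z]$. So the facts with an argument in $F$ do not change. Let $A$ be the set of arguments of these facts that lie outside $F$.

At most $2H+b$ elements lie outside $F$ at any time in $[x,z]$. Consider the ordered structure on them, with $A$ marked and with the propositions. An isomorphism between two such structures fixes $A$ pointwise. It therefore extends, by the identity on $F$, to an isomorphism of configurations. There are $2^{O(H^a)}$ such structures up to isomorphism. ∎

### 5.3 Concluding the count

*Proof of Theorem 4.2.* Take a shortest execution with at least $k$ misses, and let $n$ be its length. It has exactly $k$ misses and ends with one. The misses divide the times $0,\dots,n$ into miss-free *phases* $[s_i,s'_i]$, for $1\le i\le k+1$. The last phase is $\{n\}$.

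By minimality, no two configurations of one phase are isomorphic. Also, every set $W$ satisfying conditions 1–3 of Lemma 5.2 has at most $H$ elements.

**No high peaks.** For times $x\le y\le z$ in one phase, we claim that
$$h(y)\le\max(h(x),h(z))+H. \tag{1}$$
Let $W$ consist of the elements of $C_y$ whose rank exceeds $\max(h(x),h(z))$, and assume that it is nonempty. Its elements were created after $x$. Its oldest element is in the window at some time in $[y,z]$. Otherwise that element and all older ones would survive until $z$, contradicting its rank. So Lemma 5.2 applies with $s=x$ and $s'=t'=y$, and $|W|\le H$.

**Few survivors.** For $i\le k$, let $Z_i$ be the set of elements created between $s_i$ and $s'_i$ and present at $s'_i$. These sets are disjoint, and $Z_i$ consists of the youngest elements of $C_{s'_i}$. We claim that
$$\textstyle\sum_{i\le k}|Z_i|=O(kH). \tag{2}$$

Let $X$ be the set of elements touched by misses, so $|X|\le pk$. For $e\in Z_i\setminus X$, let $\mathrm{ret}(e)$ be the first time from $s'_i$ on at which $e$ is in the window, or $n$ if there is none. The element $e$ is untouched between $s'_i$ and $\mathrm{ret}(e)$. Give it the *label* $(i,j)$, where phase $j$ contains $\mathrm{ret}(e)$.

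For labelled elements $e\prec e'$ with $e'\in Z_{i'}$, we have
$$\mathrm{ret}(e)\ge s'_{i'}\ \Longrightarrow\ \mathrm{ret}(e')\le\mathrm{ret}(e). \tag{3}$$
Otherwise, at time $\mathrm{ret}(e)<n$, the element $e$ would be in the window while the younger element $e'$ is present and outside it.

By (3), there are no two labels $(i,j)$ and $(i',j')$ with $i<i'<j<j'$. The labels with $i<j$ are thus the edges of an outerplanar graph on $k+1$ vertices, which has at most $2k-1$ edges. Including the labels $(i,i)$, at most $3k$ labels occur.

By (3) again, $\mathrm{ret}$ is monotone on each $Z_i\setminus X$. So the elements with a given label are consecutive in $Z_i\setminus X$. Splitting further at the members of $X$ gives at most $(3+p)k$ blocks. Each block has a single label $(i,j)$ and is consecutive in $C_{s'_i}$.

If $j=i$, the block lies in the window at time $s'_i$, so it has at most $b\le H$ elements. If $j>i$, apply Lemma 5.2 with $s=s_i$, $s'=s'_i$ and $t'=s_j$. Case (A) holds if $j=k+1$. Otherwise case (B) holds with $t=\mathrm{ret}(w_1)$. Again the block has at most $H$ elements. Hence $\sum_i|Z_i|\le pk+(3+p)kH$, proving (2).

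**Few heights.** For $i\le k$, let $\tau_i$ be a time of least height in phase $i$. Put
$$\mathit{up}_i=h(s'_i)-h(\tau_i),\qquad \mathit{down}_i=h(s_i)-h(\tau_i).$$
The elements of $C_{s'_i}$ with rank above $h(\tau_i)$ were created after $\tau_i$, so $\mathit{up}_i\le|Z_i|$.

The height starts at 0, is never negative, and grows by at most $\eta$ at a miss. Thus $\sum_i\mathit{down}_i\le\sum_i\mathit{up}_i+\eta k$. By (1), the height takes at most $\mathit{up}_i+\mathit{down}_i+H+1$ values in phase $i$. By (2), these numbers sum to $O(kH)$.

**Few visits to each height.** Suppose that height $\ell$ occurs in $[s_i,\tau_i]$. Let $x$ and $z$ be its first and last occurrences there, and let $y\in[x,z]$. Applying (1) to $x\le y\le z$ gives $h(y)\le\ell+H$. Applying it to $y\le z\le\tau_i$ gives $\ell\le h(y)+H$. By Lemma 5.3, the interval $[x,z]$ contains at most $D$ times.

The interval $[\tau_i,s'_i]$ is symmetric. So each height occurs at most $2D$ times in a phase.

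Altogether $n=O(kHD)\le k\cdot2^{2^{O(B^a)}}$. Since $B\le(1+\eta)b$, this is at most $kE_a(cb)$ for a computable $c$. The last sentence of the theorem follows by taking $k=\lfloor n/E_a(cb)\rfloor$. ∎

### 5.4 Finitely many misses

*Proof of Proposition 4.3.* For given $b$ and $k$, we can decide whether some execution has $k$ $b$-misses. By Theorem 4.2, it suffices to inspect the executions of length at most $kE_a(cb)$, and there are finitely many up to renaming. Search for a pair $(b,k)$ for which the answer is negative. The search ends because $\mathcal S$ is almost recency-bounded.

Fix a set $K$ of $pk$ values. We treat them as constants and eliminate them, adapting [1, Appendix F.1].

For each relation $R$ of arity $r$ and each pattern $\pi\in(K\cup\{*\})^r$, introduce a relation $R_\pi$ with one argument for each star. Let $I^*$ be obtained from $I$ by moving the members of $K$ from the arguments into the patterns. Then $\mathrm{adom}(I^*)=\mathrm{adom}(I)\setminus K$. For $e\in K$, a sentence $\mathit{act}_e$ over $I^*$ expresses that $e\in\mathrm{adom}(I)$.

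Formulas translate to the new schema by induction, keeping track of which variables have been assigned values in $K$:

- Relational atoms are rewritten using the patterns. Equalities involving an assigned variable become truth values.
- A quantifier $\exists u$ splits into the case $u\notin K$ and the cases $u=e$ for $e\in K$. The latter cases require $\mathit{act}_e$.
- A quantifier $\exists^gu$ splits in the same way, with the requirement $\exists x\,(\mathit{act}_e@x)$.
- An atom $Q@x$ also requires $\mathit{act}_e@x$ for each $e$ assigned to a free variable of $Q$.

Let $\phi^*$ be the translation of $\phi$.

The system $\mathcal S^*$ has one action for each action of $\mathcal S$ and each partial assignment of its variables to $K$ that is injective on the fresh variables. The guard and update are translated as above. A parameter assigned to $e$ requires $\mathit{act}_e$. A fresh variable assigned to $e$ requires a new proposition $\mathit{used}_e$ to be false, and sets it. Apart from these propositions, the runs of $\mathcal S^*$ over $\Delta\setminus K$ are exactly the images of the runs of $\mathcal S$.

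Every run of $\mathcal S$ has fewer than $k$ misses. After renaming values, all elements touched by its misses lie in $K$. Its image is then $b$-recency-bounded, because removing $K$ from the order pushes no other element out of the window.

The truth of $\phi$ is invariant under renaming. So all runs of $\mathcal S$ satisfy $\phi$ if and only if all $b$-recency-bounded runs of $\mathcal S^*$ satisfy $\phi^*$. This is decidable by Fact 2. ∎

## 6 Undecidability at the Threshold

We now prove Theorem 4.1. Fix $a\ge2$. Constants in this section depend only on $a$.

### 6.1 The construction

**Pointer programs.** We describe $\mathcal S_M$ as a deterministic program. Its control state is stored in propositions. It has finitely many *pointers*, each a unary relation with at most one element. An instruction can:

- create an element and point to it;
- copy a pointer, clear one, or compare two;
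- move a pointer forwards or backwards in a list stored in a binary relation $\mathit{Next}$;
- insert, delete or test a fact whose arguments are held by pointers.

Each outcome of an instruction is an action with a quantifier-free guard. It touches only elements held, before or after it, by the pointers it mentions. For example, advancing $P$ at control point $l$ is the action
$$\big\langle\{u,u'\},\ \emptyset,\ \mathit{at}_l\wedge P(u)\wedge\mathit{Next}(u,u'),\ \{\mathit{at}_l,P(u)\},\ \{\mathit{at}_{l+1},P(u')\}\big\rangle .$$

The two counters of $M$, initially zero, and a third counter called the *yardstick* are stored as lists. Each has a marked first element and a pointer to its last element. Increment, decrement and zero test take $O(1)$ steps.

**Frames.** A further list holds a stack of frames above a marked *sentinel* element, with a pointer to its top. A *frame of width $i\ge1$* consists of $i$ consecutive list elements, the first of which is marked, and an $a$-ary relation $\mathit{Bit}$ on them.

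Read the $i^a$ tuples of the frame in lexicographic order as binary digits, least significant first. They encode a number $0\le m<2^{i^a}$, and we denote the frame by $(i,m)$. Its *level* is $N_i+m$, where
$$N_i=\sum_{1\le l<i}2^{l^a}.$$
Every natural number is the level of exactly one pair $(i,m)$.

**Rounds.** A *round* removes the top frame. If that frame has level $N>0$, the round puts two frames of level $N-1$ in its place. For a top frame $(i,m)$, it proceeds as follows.

1. Walk back to the first element of the frame and note its predecessor $z$. Scan the tuples to determine whether $m=0$.
2. If $m>0$, build $(i,m-1)$ twice. Each time, create $i$ elements while traversing the old frame. Then scan the tuples of both frames in parallel and write the digits of $m-1$, keeping the borrow in the control state.
3. If $m=0$ and $i>1$, build $(i-1,2^{(i-1)^a}-1)$ twice. Each time, create $i-1$ elements and set all digits.
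4. Erase all facts of the old frame and link the new frames, if any, to $z$. Update the top pointer, clear the auxiliary pointers, and test whether the top element bears the sentinel mark.

A scan uses $a$ pointers for the current tuple and two for the ends of the frame. It takes $O(1)$ steps per tuple, so a round takes $O(i^a)$ steps.

**Stages.** The program runs in stages $j=1,2,\dots$ The *opening* of stage $j$ does the following.

1. Remove the previous sentinel or, if $j=1$, initialise the three counters.
2. If $M$ has halted, set $\mathit{goal}$ and idle forever without touching any element. Otherwise execute one instruction of $M$.
3. Increase the yardstick to $j$. Create a new sentinel, and then build the frame $(j,0)$ by traversing the yardstick.

The stage continues with rounds until no frame is left.

Clearing a frame of level $N$ and all its descendants takes $2^{N+1}-1$ consecutive rounds. Only the first of these removes a frame of level $N$. In particular, the rounds of every stage terminate. So $\mathit{goal}$ is reached if and only if $M$ halts, which proves item 1.

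A round on a frame of width $i\ge2$ erases that frame while it lies below at least $2(i-1)$ new elements. If $M$ does not halt, such rounds occur for all $i$. This proves item 3.

### 6.2 Counting the misses

Assign *width $i$* to the steps of the opening of stage $i$, and to the steps of every round that removes a frame of width $i$. The final idle steps have no width and are never misses.

The opening of stage $i$ takes $O(i)$ steps on databases with $O(i)$ elements, because the counters are at most $i$. At the start of a round, the stack list is ordered by age and consists of the youngest elements of the database. A round of width $i$ touches only $z$, the old frame, and at most $2i$ new elements. These lie in the $(3i+1)$-window.

Hence there is an integer $\kappa$ such that every opening or round of width $i$ has at most $\kappa i^a$ steps, none of which is a $\kappa i$-miss.

Let $i\ge3$. Frames of width $i$ occur only in stages $i$ and later, and stage $i-1$ must first run for at least $2^{N_{i-1}}$ steps. Moreover, two rounds that remove frames of the same level $N\ge N_i$ start at least $2^N\ge2^{N_{i-1}}$ steps apart. So, for each of the $2^{i^a}$ levels of width $i$, at most $n/2^{N_{i-1}}$ rounds of that level start before time $n$. The same bound holds for the opening of stage $i$.

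We have $N_{i-1}\ge2^{(i-2)^a}$, so $2^{N_{i-1}}\ge E_a(i-2)\ge E_a(i-3)^2$. Choose $i_0\ge4$ such that
$$\kappa\, i^a(2^{i^a}+1)\,2^i\le E_a(i-3)\qquad\text{for all }i\ge i_0 .$$
For $i\ge i_0$, the number of steps of width $i$ among the first $n$ steps is then at most
$$\frac{\kappa\, i^a(2^{i^a}+1)\,n}{E_a(i-3)^2}\ \le\ \frac{2^{-i}\,n}{E_a(i-3)} .$$

Put $c=\kappa i_0$. A $cb$-miss has width $i>i_0b$, and then $i-3\ge b$. Summing over these widths gives
$$\mathrm{miss}_{\mathcal S_M}(cb,n)\le n/E_a(b).$$
The left side is an integer, so item 2 follows.

### 6.3 A single undecidable system

Let $Y\subseteq\mathbb N$ be recursively enumerable and undecidable. Two-counter machines simulate Turing machines [10]. So there is a non-halting $M$ with states $q_\#$ and $q_1$ such that the numbers of visits to $q_1$ between consecutive visits to $q_\#$ enumerate $Y$.

Once per stage, the control propositions of $\mathcal S_M$ announce the current state of $M$. For each $m$, we can therefore write an MSO-FO sentence saying that some two consecutive announcements of $q_\#$ enclose exactly $m$ announcements of $q_1$. The run of $\mathcal S_M$ satisfies it if and only if $m\in Y$. This completes the proof of Theorem 4.1. ∎

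## 7 Unary Schemas

Frames and lists need relations of arity at least two. Without them, an unbounded window must grow much faster.

**Theorem 7.1.** *Consider systems of arity 1 with first-order guards.*

1. *Each such system is recency-bounded or satisfies $\mathrm{rec}_{\mathcal S}(n)=\Omega(n^\varepsilon)$ for some $\varepsilon>0$.*
2. *For every $\varepsilon>0$, reachability and model checking are undecidable for those with $\mathrm{rec}_{\mathcal S}(n)=O(n^\varepsilon)$.*

*Hence, for $f:\mathbb N\to[1,\infty)$, model checking is decidable for those with $\mathrm{rec}_{\mathcal S}=O(f)$ if and only if $\liminf_{n}\log f(n)/\log n=0$.*

*Proof.* For item 1, let $p,q$ be as in Section 5 and let $b\ge p+q$. Take a shortest execution with a $b$-miss. Its last step touches an element $e$ outside the window.

The *class* of an element records which unary relations contain it, and whether it is older than, equal to, or younger than $e$. The number $d$ of classes depends only on $\mathcal S$. The *profile* of a configuration consists of its propositions and its class sizes, capped at $b+1$. There are $O(b^d)$ profiles.

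No step before the last touches a class with more than $b$ elements. Otherwise we could exchange the touched element with the oldest member of its class. This is an automorphism of the unordered database, and it would give an earlier miss.

Suppose that two times $x<y$ before the last step have the same profile. Skip the steps between them. Imitate each later step with the same action, choosing parameters from the same classes and with the same equalities. If $e$ is created after $y$, its counterpart takes its role.

The guards still hold. With $p$ parameters and $q$ quantifiers, one cannot distinguish class sizes that are both at least $p+q$. The profiles also stay equal until the last step, because only classes of size at most $b$ lose elements, and those sizes agree exactly. So the last step is still a miss, contradicting minimality.

The execution therefore has length $O(b^d)$. If $\mathcal S$ is not recency-bounded, taking $b=\max(p+q,\mathrm{rec}_{\mathcal S}(n))$ gives $\mathrm{rec}_{\mathcal S}(n)=\Omega(n^{1/d})$.

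For item 2, represent counters by the cardinalities of unary relations, as in [1, Appendix D]. An increment creates an element, a decrement deletes one, and a zero test is a guard $\neg\exists u\,C(u)$.

Fix an integer $r\ge1/\varepsilon$. Stage $j$ executes one instruction of a two-counter machine, raises a yardstick to $j$, and runs $r$ nested loops of $j$ iterations each. If the machine halts, the system sets $\mathit{goal}$ and idles. This uses a fixed number of counters, each at most $j$. So the height in stage $j$ is $O(j)$, and the stage starts after at least $(j-1)^r$ steps. Thus $\mathrm{rec}_{\mathcal S}(n)=O(n^{1/r})$.

The last claim follows from the two items and Proposition 4.3. ∎

## 8 Related Work

The model, the logic and Fact 2 are due to Abdulla et al. [1]. Proposition 4.3 combines their theorem and their elimination of constants with our Theorem 4.2. Later work classified reachability under restrictions on schemas and guards [2], and added numerical attributes under a constant recency bound [3]. The state-bounded systems of [4, 6] impose a constant bound on the database itself. We know of no earlier threshold for growing recency windows or for the frequency of misses.

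Gaps at $\log\log n$ go back to Stearns, Hartmanis and Lewis [12]. The closest precedent is due to Brandenburg [7]. He showed that one-way auxiliary pushdown automata need $\log\log n$ work space to accept a language that is not context-free, and that this is sharp. Pighizzini and Prigioniero [11] study constant and non-constant memory use in pushdown and one-counter automata.

A DMS with quantifier-free guards and no misses resembles a pushdown automaton with $\Theta(b^a)$ bits of work space. For such guards and $k=1$, Theorem 4.2 is an analogue of Brandenburg's bound. Our theorem also allows guards that query the whole store and updates anywhere inside it, and its bound is linear in $k$. Our construction matches it for all window sizes and all numbers of misses at once.

The paired cuts in Lemma 5.2 follow the idea of the context-free pumping lemma [5]. Lampis [9] uses Hanf locality to justify cutting and reconnecting path-like parts of a single graph. Here the same cut must be valid in every database along an execution.

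## 9 Conclusion

For arity $a\ge2$, we have identified which worst-case miss budgets permit exact MSO-FO model checking. Reachability is already undecidable at $\lfloor n/2^{2^{b^a}}\rfloor$. Every budget that fails to dominate this one, up to rescaling $b$, forces boundedly many misses for some window. The decidability theorem of [1], extended by finitely many constants, thus covers every decidable class defined by such a budget. The threshold is the same for quantifier-free and for first-order guards.

Two questions remain. For unary schemas we have classified window growth, but not all budgets. Also, Lemma 5.1 rests on locality, so the argument does not cover guards with transitive closure. It would be interesting to know whether a critical budget exists for such guards.
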